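# Replica Symmetry Breaking in Hierarchical Self-Programming Networks with Arbitrarily Ordered Temperatures

Claude

*Autonomous unpublished manuscript*

**Abstract.** A hierarchical self-programming network has $L$ groups of couplings, which equilibrate on separated time-scales, each at its own temperature. The ratios $m_\ell$ of successive temperatures may lie on either side of 1, so Parisi's scheme does not apply as it stands. Uezu and Coolen asked what replaces it when replica symmetry breaks. We answer this for all $L$ and all positive $m_\ell\neq1$. The results hold along any sequence of sizes on which the free energy converges, for almost every choice of arbitrarily weak additional couplings.

A level with $m_\ell>1$ is replica symmetric, whatever happens on the other levels. For the squared overlap in the original model this needs no additional couplings, at almost all parameter values. A level with $m_\ell<1$ carries Ruelle cascades. The cascades are independent, their ranges are ordered, and the whole overlap array is ultrametric, for any network architecture. For the fully connected network we also prove the order parameter equations and a necessary de Almeida–Thouless condition on every level. It follows that any prescribed set of levels can be broken simultaneously, each with arbitrarily many steps.

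## 1. Introduction

This paper is concerned with recurrent networks of binary neurons whose couplings are themselves dynamical. The neurons are fast and have temperature $T=T_0$. The couplings learn by a noisy Hebbian rule, and fall into $L$ groups of increasing slowness with temperatures $T_1,\ldots,T_L$. In the adiabatic limit each group equilibrates in the free energy of the faster ones. The result is a replica theory whose dimensions $m_\ell=T_{\ell-1}/T_\ell$ are control parameters.

The case $L=1$ goes back to [2, 3]. Its partition function is a real moment of that of a spin glass. Such moments were analysed with replicas by Kondor [4] and rigorously by Talagrand [5], who obtained a Parisi formula for $m_1<1$ and a replica-symmetric (RS) formula for $m_1>1$. Uezu and Coolen [1] introduced the hierarchy and solved it in the RS ansatz. They found re-entrant transition lines near $m_1=0$, which they read as a sign of replica symmetry breaking (RSB). They left open the form of RSB on one or several levels, and the de Almeida–Thouless (AT) lines [6]. The later rigorous theory of multi-scale spin glasses [7, 8, 9] assumes that slower variables are hotter, so that all $m_\ell<1$. The whole hierarchy can then be represented by one Ruelle cascade [10]. This representation is lost as soon as one $m_\ell$ exceeds 1, which is the regime that distinguishes the model of [1].

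Here we allow any ordering of the temperatures. We call level $\ell$ *cold* if $m_\ell>1$ and *hot* if $m_\ell<1$. Limits are taken along sequences of sizes on which the free energy converges. We prove the following.

- Cold levels are replica symmetric (Theorem 1).
- Hot levels carry independent cascades, which fit together ultrametrically (Theorem 2).
- In the fully connected network the overlap distributions obey Parisi-type equations with a non-monotone block size, and an AT inequality on every level (Theorem 3).
- In that network, any level breaks into arbitrarily many steps once the faster temperatures are low enough (Theorem 4).

Theorem 1 applies to the unmodified model of [1] at almost all parameter values. The other results use generic additional couplings, which may be arbitrarily weak, as is usual in work on ultrametricity.

Our identities extend those of Ghirlanda and Guerra [11], and the one deep result we use is Panchenko's ultrametricity theorem [12]. For the SK model the AT condition is derived from Guerra's bound or from the Parisi formula [13, 14]. We derive it without a variational principle, by inserting weak auxiliary levels at intermediate temperatures. In the monotone case such fields go back to Parisi and Virasoro [15]. They underlie the enriched models and critical point equations of Mourrat and Chen [16], and the synchronization theorem of Engler and Ko [17]. Theorem 4 is a counterpart, on every level, of the theorem of Auffinger, Chen and Zeng [18].

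## 2. Model Definitions

### 2.1 The Nested Equilibrium State

Let $x_0=\sigma\in\{-1,1\}^N$, and write $R(\sigma,\rho)=N^{-1}\sum_i\sigma_i\rho_i$. Put
$$M_0=1,\qquad M_\ell=m_1\cdots m_\ell=T/T_\ell,\qquad M_*=\min_{0\le\ell\le L}M_\ell .$$
We assume $m_\ell\ne1$, since adjacent levels with equal temperatures can be merged.

For $1\le\ell\le L$, the variable $x_\ell$ consists of an arbitrary random element $J^\ell$ and of the Gaussian processes
$$H_{\ell p}(\sigma)=N^{(1-p)/2}\sum_{i_1,\ldots,i_p}g^{\ell}_{i_1\ldots i_p}\sigma_{i_1}\cdots\sigma_{i_p},\qquad p\ge1,$$
which have covariance $NR^p$. They describe plastic thresholds ($p=1$) and plastic $p$-neuron couplings. For $p=2$ we also allow any centred Gaussian process with covariance $NR^2+o(N)$, uniformly in the two configurations. Under the reference measure all these objects are independent and $\sigma$ is uniform. We write $E_\ell$ for the reference average over $x_\ell$.

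Let $V_N$ be any function whose exponential moments are all finite. It may contain a lattice structure, frozen couplings or data. For strengths $a=(a_{\ell p})$ with $\sup2^p|a_{\ell p}|<\infty$, set
$$X_0=V_N(\sigma,J^1,\ldots,J^L)+\sum_{\ell,p}a_{\ell p}H_{\ell p}(\sigma),\qquad X_{\ell+1}=\frac1{M_\ell}\log E_\ell\, e^{M_\ell X_\ell}. \tag{1}$$
In the equilibrium state $\langle\cdot\rangle$, the conditional density of $x_\ell$ given the slower variables is $e^{M_\ell(X_\ell-X_{\ell+1})}$. We refer to $f_N(a)=X_{L+1}/N$ as the free energy.

The functions $f_N(a)-f_N(0)$ are convex. By (5) below they are equicontinuous on each compact set $\{2^p|a_{\ell p}|\le A\}$. Every sequence of sizes therefore has a subsequence along which they converge uniformly on these sets, to some limit $f$. **We fix such a subsequence throughout.**

The order $p$ is *regular* at $a$ if, for every $\ell$, we have $a_{\ell p}>0$ and $\partial f/\partial a_{\ell p}$ exists. The point $a$ is *generic* if all orders are regular. A convex function of one variable has only countably many kinks. So almost every $a$ is generic, for any product of non-atomic measures on the intervals $(0,A2^{-p})$.

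### 2.2 The Network of Uezu and Coolen

In [1] each pair $i<j$ is allocated to level $\ell$ with probability $\epsilon_\ell>0$, and its coupling has decay rate $\mu_\ell$. This amounts to $X_0=\beta\sum_{i<j}J_{ij}\sigma_i\sigma_j$, where $\beta=1/T$ and a level-$\ell$ coupling is Gaussian with reference variance $T_\ell/(N\mu_\ell)$.

By Hoeffding's inequality and a union bound, for almost every allocation the sum of $\sigma_i\sigma_j\rho_i\rho_j$ over level $\ell$ equals $\frac12\epsilon_\ell N^2R^2+O(N^{3/2})$, uniformly in $\sigma,\rho$. The model is thus (1) with $V_N=0$ and $a=a^\circ$, where
$$(a^\circ_{\ell2})^2=\frac{\beta^2\epsilon_\ell T_\ell}{2\mu_\ell},\qquad a^\circ_{\ell p}=0\quad(p\ne2).$$
There are generic points arbitrarily close to $a^\circ$. We put $\Delta_\ell=\sum_{k\ge\ell}\epsilon_kT_k/\mu_k$. The parameter $\pi_\ell$ of [1] equals $\beta\Delta_\ell$.

### 2.3 Replicas

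Take a tree with root at height $L$ and leaves at height 0, in which every internal node has infinitely many children. A node of height $\ell$ carries a copy of $x_\ell$. It is drawn from the equilibrium law given the ancestors, independently of the siblings.

The leaves are the replicas, and their overlaps are written $R_{12}$ and so on. Two leaves *meet at level* $\ell$ if their lowest common ancestor has height $\ell$. They then share exactly the couplings of levels $\ell,\ldots,L$, and we write $R_{(\ell)}$ for their overlap. The RS ansatz says that each $R_{(\ell)}$ is a constant.

We write $v\preceq u$ if $v$ is $u$ or a descendant of $u$. The law of a replica below $v$, given the variables at $v$ and above, is denoted by $G_v$.

## 3. Exact Replica Identities

### 3.1 Integration by Parts

Let $\mathcal T$ consist of finitely many leaves and their ancestors. Give each leaf the weight $w_v=1$. A node of height $\ell\ge1$ with $n_v$ children in $\mathcal T$ gets the weight
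$$w_v=M_\ell-n_vM_{\ell-1}.$$
The weights may have either sign. They telescope, so that
$$\sum_{v\preceq u}w_v=M_\ell\quad\text{if $u$ has height }\ell. \tag{2}$$
Sums over nodes always run within $\mathcal T$. For an internal node $v$, let $v^*$ be a fresh replica attached to $v$ through a new child. For a leaf let $v^*=v$.

The joint density of the variables on $\mathcal T$ is
$$\exp\Big(\sum_vw_vX(v)-M_LX_{L+1}\Big), \tag{3}$$
where $X(v)$ is $X_\ell$ evaluated at a node $v$ of height $\ell$.

Let $u$ be the ancestor of leaf 1 at height $\ell\ge1$, and let $H^u_{\ell p}$ be the process it carries. The derivative of $X(v)$ with respect to $H^u_{\ell p}(\rho)$ is $a_{\ell p}G_v(\rho)$ if $v\preceq u$, and zero otherwise. For any uniformly bounded function $F$ of the replicas in $\mathcal T$, Gaussian integration by parts therefore gives
$$\frac1N\langle F\,H^u_{\ell p}(\sigma^1)\rangle=a_{\ell p}\Big[\sum_{v\preceq u}w_v\langle F R_{1v^*}^p\rangle+o(1)\Big]. \tag{4}$$
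With a single leaf and $F=1$ this reads
$$\frac{\partial f_N}{\partial a_{\ell p}}=a_{\ell p}\Big[1+\sum_{k=1}^\ell(M_k-M_{k-1})\langle R_{(k)}^p\rangle+o(1)\Big]. \tag{5}$$
If $p$ is regular, the left side converges by convexity. The system (5) is triangular, so **each $\langle R^p_{(\ell)}\rangle$ has a limit, which is determined by $f$.**

Next, suppose that $X_0$ is replaced by $X_0+W$. Applying Jensen's inequality at each step of (1) gives
$$X_\ell^{\rm new}-X_\ell\ \ge\ M_*^{-1}\log\langle e^{M_*W}\mid x_\ell,\ldots,x_L\rangle . \tag{6}$$
Take $W=\pm sH_{\ell p}$ and use (6) for $X_{L+1}$. Together with the bound $e^{y_+}\le1+e^y$, this controls $\langle|H_{\ell p}/N-\partial f/\partial a_{\ell p}|\rangle$ by the errors of the two difference quotients of $f$. Letting $N\to\infty$ and then $s\to0$ shows that it tends to zero when $p$ is regular.

The left side of (4) therefore factorizes. Let $c$ be the child of $u$ on the path to leaf 1. Divide (4) by $a_{\ell p}$ and subtract the corresponding relation for $c$, which is trivial if $c$ is a leaf. For regular $p$ we obtain
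$$\sum_{v\preceq u,\ v\not\preceq c}w_v\langle FR^p_{1v^*}\rangle=(M_\ell-M_{\ell-1})\langle F\rangle\langle R^p_{(\ell)}\rangle+o(1). \tag{7}$$

### 3.2 Cold Levels

**Theorem 1.** *Let $V_N$ be arbitrary and let $p$ be regular at $a$. If $m_\ell>1$, then the variance of $R^p_{(\ell)}$ tends to zero. In particular, in the unmodified network of section 2.2, for almost all $(\mu_1,\ldots,\mu_L)$, the squared overlap is self-averaging on every cold level.*

*Proof.* Let $\mathcal T$ have two leaves, 1 and 2, which meet at a node $u$ of height $\ell$. Let $v_0,\ldots,v_\ell=u$ be the path from leaf 2 to $u$. Take $F=R_{12}^p-\langle R_{12}^p\rangle$.

Let $S_k$ be the mean square of the conditional average of $F$, given $\sigma^1$ and the variables at $v_k$ and above. Then $S_0\ge\cdots\ge S_\ell\ge0$, and $S_0$ is the variance in question. Conditional independence gives $\langle FR^p_{1v_k^*}\rangle=S_k$.

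With $M_{-1}=0$, identity (7) becomes
$$\sum_{k<\ell}(M_k-M_{k-1})S_k+(M_\ell-2M_{\ell-1})S_\ell=o(1).$$
Summation by parts turns this into
$$\sum_{k=0}^{\ell-1}M_k(S_k-S_{k+1})+(M_\ell-M_{\ell-1})S_\ell=o(1). \tag{8}$$
If $m_\ell>1$, every term is non-negative and has a positive coefficient. Hence $S_0\to0$. For the last assertion, $p=2$ is regular at $a^\circ$ for almost all decay rates, by convexity. ∎

The argument applies unchanged to any bounded covariance kernel with constant diagonal in place of $R^p$. An example is the link overlap on a lattice whose edges each carry one coupling of every level.

### 3.3 Overlaps Seen from Outside a Node

The next lemma shows that an outside replica cannot distinguish between the states below a node. Write $b_u=N^{-1/2}\int\sigma\,dG_u$.

**Lemma 1.** *Let $u$ have height $\ell$, with $1\le\ell<L$ and $a_{\ell1}>0$. If leaf 1 is below $u$ and leaf 2 is not, then*
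$$\big\langle(R_{12}-N^{-1/2}\sigma^2\cdot b_u)^2\big\rangle\le\frac1{M_*^2a_{\ell1}^2N}.$$

*Proof.* Condition on $\sigma^2$ and on the strict ancestors of $u$. The variable at $u$ then has density proportional to $e^{M_\ell X_\ell}$. Let $z$ be the component of its threshold vector $(g_i^\ell)$ along $\sigma^2/\sqrt N$.

Shifting $z$ by $s$ adds $sa_{\ell1}\sqrt N\,R(\sigma^2,\sigma)$ to $X_0$. The two sides of (6) agree to first order in $s$, so
$$\partial_z^2X_\ell\ge M_*a_{\ell1}^2N\,{\rm Var}_{G_u}R(\sigma^2,\cdot).$$
Given the remaining coordinates, $z$ has Lebesgue density proportional to $e^{-U}$, with $U=z^2/2-M_\ell X_\ell$. Integration by parts gives $\langle U''\rangle=\langle U'^2\rangle\ge0$. Hence $\langle\partial_z^2X_\ell\rangle\le1/M_\ell$, and the lemma follows. ∎

**Lemma 2.** *Let $p=1$ be regular. Put $q_0=1$ and $q_\ell=\lim\langle R_{(\ell)}\rangle$. Then $q_0\ge q_1\ge\cdots\ge q_L\ge0$, and*
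$$\limsup\,\langle|R_{(\ell)}-q_\ell|\rangle\le2(q_{\ell-1}-q_\ell). \tag{9}$$

*Proof.* For $u$ of height $\ell$ we have $\langle R_{(\ell)}\rangle=\langle|b_u|^2\rangle$, so the ordering follows from Jensen's inequality. For (9) it suffices to show that $R_{(\ell)}\le q_{\ell-1}+o(1)$ in probability. This is trivial for $\ell=1$.

For $\ell\ge2$, let $u,u'$ be siblings of height $\ell-1$. Let leaves $1,1'$ meet at $u$, and leaves $2,2'$ at $u'$. At a node with only one child in $\mathcal T$, the left side of (7) has a single term. Using this at $u$ and then at $u'$ gives, for every Lipschitz $\chi\ge0$,
$$\langle\chi(R_{12})R_{11'}R_{22'}\rangle=q_{\ell-1}^2\langle\chi(R_{12})\rangle+o(1).$$
By Lemma 1, applied at both nodes, $R_{12}-b_u\cdot b_{u'}\to0$ in mean square. The left side therefore equals
$$\langle\chi(b_u\cdot b_{u'})|b_u|^2|b_{u'}|^2\rangle+o(1)\ \ge\ \langle\chi(R_{12})R_{12}^2\rangle+o(1).$$
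Now take $\chi(r)=(r^2-q_{\ell-1}^2)_+$. ∎

## 4. The Form of Replica Symmetry Breaking

### 4.1 A Single Hot Level

An *overlap array* is a random symmetric positive semidefinite array $(Q_{ij})_{i,j\ge1}$ with unit diagonal, whose law is invariant under finite permutations of the indices. For $0\le m<1$ and a probability measure $P$, consider the identities
$$(n-m)\,E[F\psi(Q_{1,n+1})]=\sum_{j=2}^nE[F\psi(Q_{1j})]+(1-m)\,E[F]\int\psi\,dP. \tag{10}$$
They are required for all $n\ge1$, all bounded measurable $\psi$, and all bounded measurable functions $F$ of $(Q_{ij})_{i,j\le n}$.

For $m=0$ these are the Ghirlanda–Guerra identities. Panchenko's theorem, combined with the Dovbysh–Sudakov representation, states that an overlap array obeying them is ultrametric, meaning that $Q_{12}\ge\min(Q_{13},Q_{23})$ almost surely, and that its law is determined by $P$. See [12] and [19, Theorems 1.7, 2.13, 2.14].

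**Lemma 3.** *Let an overlap array satisfy (10) with $0<m<1$. Then it is ultrametric, and its law $\mathcal C(m,P)$ depends only on $m$ and $P$. If $P(A)>0$, then for every $n$ there is positive probability that $Q_{ij}\in A$ for all $i<j\le n$.*

*Proof.* Partition the integers by the Chinese restaurant process with parameters $(m,0)$. In this process $n+1$ joins an existing block of size $k$ with probability $(k-m)/n$, and otherwise starts a new block. The partition is exchangeable [20].

On each block place an independent copy of $(2+Q)/3$, and put zero between blocks. This defines an overlap array $\tilde Q$, from which the partition can be read off. Let $\tilde P$ be the image of $P$ under $q\mapsto(2+q)/3$.

Condition on $(\tilde Q_{ij})_{i,j\le n}$, and let the block of 1 have size $k$. With probability $(k-m)/n$, the index $n+1$ joins this block and (10) applies with $k$ in place of $n$. Otherwise $\tilde Q_{1,n+1}=0$. The conditional law of $\tilde Q_{1,n+1}$ is therefore
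$$\frac1n\Big[\sum_{j=2}^n\delta_{\tilde Q_{1j}}+m\delta_0+(1-m)\tilde P\Big].$$
So $\tilde Q$ obeys the Ghirlanda–Guerra identities, and Panchenko's theorem applies to it. We recover the law of $(Q_{ij})_{i,j\le n}$ by conditioning on the event that $1,\ldots,n$ lie in one block. This proves the first two claims.

The last claim follows as in Talagrand's positivity principle [21]. Let $\Omega_n$ be the event in question. By (10) and a union bound,
$${\rm Prob}(\Omega_{n+1})\ge{\rm Prob}(\Omega_n)\Big[1-\frac{n(1-m)}{n-m}P(A^c)\Big]\ge P(A)\,{\rm Prob}(\Omega_n).\qquad∎$$

The proof identifies $\mathcal C(m,P)$ with the array seen inside one top-level cluster of a Ruelle cascade whose first parameter is $m$.

### 4.2 The $L$-Level Hierarchy

**Theorem 2.** *Let $V_N$ be arbitrary and let $a$ be generic. Then the array of all replica overlaps converges in law. Let $P_\ell$ be the limiting law of $R_{(\ell)}$. The limit has the following structure.*

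1. *The overlap of two leaves which meet at $u$ depends only on the two children $c,c'$ of $u$ from which they descend. Denote it by $Q^u_{cc'}$.*
2. *The arrays $Q^u$ of the internal nodes $u$ are independent.*
3. *Let $u$ have height $\ell$. If $m_\ell>1$, then $P_\ell$ is a point mass and $Q^u$ is constant off the diagonal. If $m_\ell<1$, then $Q^u$ has law $\mathcal C(m_\ell,P_\ell)$.*
4. *All $P_\ell$ are supported in $[0,1]$, and $\max{\rm supp}\,P_{\ell+1}\le\min{\rm supp}\,P_\ell$.*

*In particular the full array is ultrametric, and its law is determined by the $m_\ell$ and the $P_\ell$.*

*Proof.* By (5), all moments of each $R_{(\ell)}$ converge. It therefore suffices to prove 1–4 for an arbitrary subsequential limit of the array. Property 1 follows from Lemma 1, and the cold case of property 3 from Theorem 1.

In the limit, (7) holds for all $p\ge1$, and by (2) also for $p=0$. Hence it holds with any bounded measurable $\psi(R)$ in place of $R^p$, and with any bounded measurable function $F$ of the overlaps.

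Let $u$ lie on a hot level $\ell$. Let $B$ be an event of positive probability which is determined by finitely many entries of arrays $Q^v$ with $v\not\preceq u$. Choose leaves $1,\ldots,n$ below the first $n$ children of $u$. By property 1, the event $B$ can be expressed through leaf 1 and leaves which are not below $u$. Let $\mathcal T$ be spanned by all these leaves.

Apply (7) with the test function $F1_B$, where $F$ depends on $(Q^u_{ij})_{i,j\le n}$. If $v$ lies at or below the $j$-th child, with $j\ge2$, then $R_{1v^*}=Q^u_{1j}$. The weights of these nodes add up to $M_{\ell-1}$. The node $u$ itself has weight $M_{\ell-1}(m_\ell-n)$. After division by $M_{\ell-1}$, identity (7) is therefore exactly (10), with parameters $(m_\ell,P_\ell)$, for the law of $Q^u$ given $B$.

This conditional law is that of an overlap array, because permuting the children of $u$ does not affect $B$. By Lemma 3 it equals $\mathcal C(m_\ell,P_\ell)$, whatever $B$ is. This proves property 3, and shows that $Q^u$ is independent of the family $\{Q^v:v\not\preceq u\}$. Property 2 follows by removing nodes from any finite set in order of increasing height.

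For property 4, put $q^-=\min{\rm supp}\,P_\ell$ and fix $\delta>0$ and $n$. For $u$ of height $\ell$, let $\Omega_u$ be the event that $Q^u_{ij}\le q^-+\delta$ for all $i<j\le n$. It has positive probability, by Lemma 3 on a hot level and trivially on a cold one.

Realize the overlaps as inner products of unit vectors, and average $n$ leaves taken from the first $n$ children of $u$. On $\Omega_u$ the squared length of this average is at most $q^-+\delta+2/n$. Hence $q^-\ge0$.

Now let $u,u'$ be children of a node $v$. Then $Q^v_{uu'}$ is the inner product of the two corresponding averages, so it is at most $q^-+\delta+2/n$ on $\Omega_u\cap\Omega_{u'}$. By property 2 this event has positive probability and is independent of $Q^v_{uu'}$. The bound thus holds almost surely, which proves property 4.

Finally, take three leaves. If they descend from three different children of one node, they form an ultrametric triple by property 3. Otherwise they do so by properties 1 and 4. ∎

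The result can be put in Parisi's language. Let $M(x)$, for $0\le x\le L$, be the piecewise linear path with $M(\ell)=M_\ell$. The order parameter is one non-increasing function $q(x)$, and $P_\ell$ is the law of $q(x)$ for $x$ uniform in $(\ell-1,\ell)$. The block size $M(x)$ goes up and down, and $q$ is constant on every segment where it goes up.

## 5. Order Parameter Equations and AT Conditions

### 5.1 The Equations

We now take the fully connected network, $V_N=h\sum_i\sigma_i$. Put
$$\xi_\ell(q)=\sum_{k\ge\ell}\sum_pa_{kp}^2q^p,\qquad \zeta(t)=M_L+\sum_{\ell=1}^L(M_{\ell-1}-M_\ell)\,P_\ell\{q:\xi_\ell'(q)\le t\}. \tag{11}$$
When the supports are ordered, $\zeta$ follows the path $M$ backwards from $M_L$ to 1, possibly with jumps. Fix any $t_*>\xi_1'(1)+2L$. Let $\Phi$ and $Y$ solve
$$\Phi_t+\tfrac12(\Phi_{yy}+\zeta\Phi_y^2)=0,\qquad\Phi(t_*,y)=\log\cosh y,$$
$$dY_t=\zeta(t)\Phi_y(t,Y_t)\,dt+dW_t,\qquad Y_0=h,$$
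where $W$ is a Brownian motion. Define $\Gamma(t)=E\,\Phi_y(t,Y_t)^2$. The Appendix shows that $\Gamma'(t)=E\,\Phi_{yy}(t,Y_t)^2$, and that $\zeta\mapsto\Gamma$ is continuous from $L^1$ to $C^1$.

**Theorem 3.** *Let $V_N=h\sum_i\sigma_i$ and let $a$ be generic. For every $\ell$ and every $q\in{\rm supp}\,P_\ell$,*
$$q=\Gamma(\xi'_\ell(q)), \tag{12}$$
$$\xi_\ell''(q)\,\Gamma'(\xi'_\ell(q))\le1. \tag{13}$$

We call $(P_1,\ldots,P_L)$ a *stable solution* if it has property 4, has point masses on the cold levels, and satisfies (12) and (13).

**Corollary.** *Let $h=0$, and let generic points $a$ tend to $a^\circ$, with $\sup2^pa_{\ell p}$ bounded. Every limit point of $(P_1,\ldots,P_L)$ is a stable solution for $\xi_\ell'(q)=\beta\pi_\ell q$. If $p=2$ is regular at $a^\circ$, then for each such limit point the unmodified network has $\langle R^2_{(\ell)}\rangle\to\int q^2dP_\ell$.*

*Proof.* Along a weakly convergent sequence, $\xi_\ell$ converges in $C^2$, $\zeta$ in $L^1$, and $\Gamma$ in $C^1$. Each point of a limiting support is a limit of support points, so all the conditions pass to the limit. By convexity, $\partial f/\partial a_{\ell2}$ converges to its value at $a^\circ$ when that value exists. The last claim then follows from (5). ∎

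### 5.2 The Replica-Symmetric Benchmark

Take $a=a^\circ$, $h=0$ and $P_\ell=\delta_{q_\ell}$. As in [1], let
$$\Xi=\sum_kz_k\sqrt{\beta(\pi_kq_k-\pi_{k+1}q_{k+1})},\qquad\pi_{L+1}q_{L+1}=0,$$
with standard Gaussian $z_k$. Let $\psi_{\ell-1}$ be the nested average of $\tanh\Xi$ over $z_1,\ldots,z_{\ell-1}$. Then (12) becomes $q_\ell=\langle\psi_{\ell-1}^2\rangle$, which is the saddle-point equation of [1]. Condition (13) becomes
$$\beta\pi_\ell\,\big\langle(\partial\psi_{\ell-1}/\partial\Xi)^2\big\rangle\le1,\qquad\ell=1,\ldots,L. \tag{14}$$
Equality in (14) defines the AT lines. For $\ell=1$ the condition reads $\beta\pi_1\langle\cosh^{-4}\Xi\rangle\le1$.

For a general stable solution with $0\in{\rm supp}\,P_\ell$, equations (11), (12) and (A.1) turn (13) at $q=0$ into
$$\sqrt{\beta\pi_\ell}\,\Big[1+\sum_k(M_k-M_{k-1})\int q\,dP_k\Big]\le1 .$$
With equality and point masses, this is the condition found in [1] for a continuous transition into the $\ell$-th spin-glass phase.

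The rest of this section proves Theorem 3.

### 5.3 Refining the Hierarchy

We may assume that $H_{\ell2}$ has covariance exactly $NR^2$. By Gaussian interpolation this does not change $f$, and so does not change the $P_\ell$. All sites are then equivalent.

Fix an integer $K$ and $0<\lambda\le1$. We build a hierarchy with $LK$ levels, in which level $j$ has exponent $M(j/K)$. Level $\ell K$ carries the original terms of level $\ell$. In addition, every level $j$ carries new independent thresholds with covariance $Ne_j^2R$, where
$$\lambda/K\le e_j^2\le\lambda/K+\lambda/K^2 .$$
Below, constants $C$ do not depend on $N$, $K$ or $\lambda$.

If all $e_j$ were zero we would recover the original model. The path $M$ has bounded variation, so (5) gives
$$|f_N^{\rm ref}-f_N|\le C\lambda. \tag{15}$$

The refined model is again of the form (1), with the original terms counted as part of $V_N$. Pass to a further subsequence along which its free energy converges as a function of $(e_j)$, and choose $(e_j)$ so that the order 1 is regular. Lemma 2 then gives numbers $1=q_0\ge\cdots\ge q_{LK}\ge0$ with
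$$\limsup\,\langle|R_{(j)}-q_j|\rangle\le2\delta_j,\qquad\delta_j=q_{j-1}-q_j,\qquad\sum_j\delta_j\le1. \tag{16}$$
Most of the refined levels are thus nearly replica symmetric.

### 5.4 Decoupling One Neuron

The Gaussian terms on the refined levels $i\ge j$ have total covariance $NC_j(R)$, where
$$C_j(r)=\xi_{\lceil j/K\rceil}(r)+r\sum_{i\ge j}e_i^2 .$$
Put $t_j=C_j'(q_j)$ and $t_{LK+1}=0$. These numbers decrease strictly. Let $\Gamma^K$ be the function $\Gamma$ associated with the step function $\zeta^K$ which equals $M(j/K)$ on $[t_{j+1},t_j)$, and 1 from $t_1$ onwards.

**Lemma 4.** $|q_j-\Gamma^K(t_j)|\le C(\delta_j+1/K)$ *for* $1\le j\le LK$.

*Proof.* We use the cavity interpolation of [21]. Replace the Gaussian term $H_i$ of level $i$ by
$$\sqrt s\,H_i(\sigma)+\sqrt{1-s}\,\big[H_i'(\sigma_1,\ldots,\sigma_{N-1},0)+z_i\sigma_N\big].$$
Here $H_i'$ is an independent copy of $H_i$, and $z_i$ is an independent centred Gaussian of variance $t_i-t_{i+1}$.

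Let $\mathcal T$ have two leaves which meet at level $j$. At $s=1$ we have $\langle\sigma_N^1\sigma_N^2\rangle=q_j+o(1)$. At $s=0$ the last neuron decouples, and the Appendix gives $\langle\sigma_N^1\sigma_N^2\rangle=\Gamma^K(t_j)$.

The $s$-derivative of the total covariance of the levels $\ge i$ is
$$D_i(\sigma,\rho)=\sigma_N\rho_N\,[C_i'(R(\sigma,\rho))-C_i'(q_i)]+O(1/N).$$
Let $F$ be a function of the two replicas. Differentiating (3) gives
$$\frac{d}{ds}\langle F\rangle=\sum_{v\in\mathcal T}w_v\langle F\dot X_0(v^*)\rangle-M_L\langle F\rangle\langle\dot X_0\rangle .$$
Let $\mathcal T_v$ be $\mathcal T$ enlarged by the leaf $v^*$, and let $w'$ denote its weights. Integration by parts, as in (4), gives
$$\begin{aligned}2\frac{d}{ds}\langle F\rangle={}&\sum_{v\in\mathcal T}w_v\sum_{v'\in\mathcal T_v\setminus\{v^*\}}w'_{v'}\big\langle F\,D_{i(v^*,v')}(\sigma^{v^*},\sigma^{v'^*})\big\rangle\\&-M_L\langle F\rangle\sum_{i\ge1}\big[M(\tfrac iK)-M(\tfrac{i-1}K)\big]\langle D_i\rangle .\end{aligned} \tag{17}$$
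Here $i(v^*,v')$ is the height of the lowest common ancestor, and $v'^*$ is formed in $\mathcal T_v$. Each $D_i$ is evaluated on two replicas which meet at level $i$. The diagonal terms $v'=v^*$ have cancelled, by (2) and because $D_1(\sigma,\sigma)$ does not depend on $\sigma$.

The absolute weights in each tree have a bounded sum, and $|D_i|\le C$. Thus $|d\langle F\rangle/ds|\le C\langle F\rangle$ whenever $F\ge0$. Gronwall's inequality and (16) give, uniformly in $s$,
$$d_i:=\langle|D_i|\rangle\le C\delta_i+o(1).$$

Now take $F=\sigma_N^1\sigma_N^2$. Put $d_0=0$ and $\bar d=K^{-1}\sum_id_i$, and let $|v|$ be the height of $v$. A node with exactly one child has weight $O(1/K)$.

In the inner sum of (17), either $i(v^*,v')$ is the height of a branching node of $\mathcal T_v$, which is $j$ or $|v|$, or else $v'$ is an ancestor of $v^*$ with one child. The inner sum is therefore at most $C(d_j+d_{|v|}+\bar d)$ in absolute value.

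In the outer sum, only the two leaves and the branching node can have weights of order one. Hence $|d\langle F\rangle/ds|\le C(d_j+\bar d)$. Since $\bar d\le C/K+o(1)$, the lemma follows. ∎

### 5.5 Removing the Auxiliary Levels

Put $q^K(x)=q_{\lceil Kx\rceil}$ and $t^K(x)=t_{\lceil Kx\rceil}$. Then
$$\zeta^K(t)=M_L-\int_0^LM'(x)\,1\{t^K(x)\le t\}\,dx. \tag{18}$$

**The limit $K\to\infty$.** By Helly's theorem, $q^K$ converges almost everywhere along a subsequence to a non-increasing function $q^\lambda$. Then $t^K$ converges almost everywhere to
$$t^\lambda(x)=\xi'_{\lceil x\rceil}(q^\lambda(x))+\lambda(L-x). \tag{19}$$
By (18), $\zeta^K$ converges in $L^1$, so $\Gamma^K$ converges in $C^1$ to some $\Gamma^\lambda$. Lemma 4 bounds $\int|q^K-\Gamma^K(t^K)|\,dx$ by $C/K$. Hence
$$q^\lambda(x)=\Gamma^\lambda(t^\lambda(x))\quad\text{for almost every }x. \tag{20}$$

**The AT inequality.** Let $x\in(\ell-1,\ell)$ be a continuity point of $q^\lambda$ at which (20) holds. Let $x'\downarrow x$ through points at which (20) holds. Put $\delta q=q^\lambda(x)-q^\lambda(x')$ and $\delta t=t^\lambda(x)-t^\lambda(x')$. Equations (20) and (19) give
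$$\delta q=[(\Gamma^\lambda)'(t^\lambda(x))+o(1)]\,\delta t,\qquad\delta t\ge[\xi_\ell''(q^\lambda(x))+o(1)]\,\delta q .$$
The auxiliary levels ensure that $\delta t\ge\lambda(x'-x)>0$. We may therefore divide by $\delta t$, and find
$$\xi_\ell''(q^\lambda(x))\,(\Gamma^\lambda)'(t^\lambda(x))\le1. \tag{21}$$

**The limit $\lambda\to0$.** Along a subsequence, $q^\lambda\to q^0$ almost everywhere. As before, (20) and (21) pass to the limit. It remains to identify $q^0$.

Apply (5) to the refined model and use (16). As $N\to\infty$ and then $K\to\infty$, the derivative $\partial f_N^{\rm ref}/\partial a_{\ell p}$ tends to
$$a_{\ell p}\Big[1+\sum_{k\le\ell}(M_k-M_{k-1})\int_{k-1}^kq^\lambda(x)^p\,dx\Big].$$
By convexity and (15), this number lies between the left and right difference quotients of $f$ with step $s$, up to an error $C\lambda/s$. Let $\lambda\to0$ and then $s\to0$. Since $a$ is generic, the limit is $\partial f/\partial a_{\ell p}$.

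Comparison with (5) gives $\int_{\ell-1}^\ell q^0(x)^pdx=\int q^p\,dP_\ell$ for all $\ell$ and $p$. So $P_\ell$ is the law of $q^0$ on $(\ell-1,\ell)$, and (18) becomes (11). Thus (12) and (13) hold $P_\ell$-almost everywhere, and by continuity on the whole support. This proves Theorem 3. ∎

## 6. Low Temperature Behaviour of the Hierarchy

We return to the network of section 2.2, with $h=0$, and show that the breaking allowed by Theorem 2 does occur.

**Theorem 4.** *Fix $\ell$, $n$, and the parameters $T_k,\epsilon_k,\mu_k$ for $k\ge\ell$. There is $\theta_n\in(0,T_\ell]$ with the following property. If $T_0,\ldots,T_{\ell-1}$ are all below $\theta_n$, then in every stable solution the support of $P_\ell$ has more than $n$ points. The same then holds for the limiting overlap law at every generic $a$ sufficiently close to $a^\circ$.*

*Proof.* Write $\Delta=\Delta_\ell$, so that $\xi_\ell'(q)=\beta^2\Delta q$. Put $\gamma(t)=\beta\zeta(t)$, and note that $\beta M_k=1/T_k$.

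*Step 1: a density bound.* Consider a diffusion started at 0, with unit diffusion coefficient and drift bounded by $B$. Girsanov's formula and Jensen's inequality for the Brownian bridge show that its density at time $s$ and position $\eta$ is at least
$$(2\pi s)^{-1/2}\exp\big(-\eta^2/2s-B(|\eta|+2\sqrt s)-B^2s/2\big).$$
Let $\kappa(B)>0$ be the minimum of this expression over $|\eta|\le1$ and $s\in[\Delta/2,\Delta]$.

*Step 2: a bound on the jumps of $\gamma$.* Let $q\in{\rm supp}\,P_\ell$ and $t=\beta^2\Delta q$. Suppose that $\gamma\le B$ before time $t$, and that $\gamma\ge b$ after it. We claim that
$$b\le\Lambda(B):=\max\{1,\ 2/\sqrt\Delta,\ 1/(\Delta\kappa(B))\}. \tag{22}$$
We may assume that $b\ge\max\{1,2/\sqrt\Delta\}$.

Put $\varphi(\eta)=\Phi_y(t,\beta\eta)$, which is an odd function, and $\hat\eta=Y_t/\beta$. Relations (A.2), (12) and (13) become
$$\varphi'\ge b(1-\varphi^2),\qquad q=E\varphi(\hat\eta)^2,\qquad\Delta\,E\varphi'(\hat\eta)^2\le1 .$$
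Together they give $\Delta b^2(1-q)^2\le1$, so $q\ge1/2$. After rescaling time, $\hat\eta$ is a diffusion as in Step 1, observed at time $\Delta q$. Its density on $[-1,1]$ is thus at least $\kappa(B)$.

The differential inequality gives $\varphi(1/b)\ge\tanh1$. By the Cauchy–Schwarz inequality,
$$\int_{-1/b}^{1/b}\varphi'(\eta)^2d\eta\ge2b\tanh^21\ge b .$$
Hence $\Delta\kappa(B)b\le1$, which proves (22).

*Step 3: iteration.* Put $B_0=\max_{k\ge\ell}1/T_k$, then $B_i=\max\{B_{i-1},\Lambda(B_{i-1})\}$, and $\theta_n=1/B_n$. Let $\theta=\max_{k<\ell}T_k<\theta_n$. Level $\ell$ is then hot.

Suppose that $P_\ell$ consists of $r\le n$ atoms $q^{(1)}<\cdots<q^{(r)}$, and put
$$\gamma_i=T_\ell^{-1}+(T_{\ell-1}^{-1}-T_\ell^{-1})\,P_\ell([0,q^{(i)}]).$$
The ordering of the supports has three consequences:

- $\gamma\le B_0$ before the time of the first atom;
- $\gamma=\gamma_i$ between the times of atoms $i$ and $i+1$;
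- $\gamma\ge\min\{\gamma_i,1/\theta\}$ after the time of atom $i$.

Since $1/\theta>B_n$, induction with (22) gives $\gamma_i\le B_i$ for all $i$. But $\gamma_r=1/T_{\ell-1}>B_n$, which is a contradiction.

The last assertion follows from the Corollary, because the measures on $[0,1]$ with at most $n$ support points form a compact set. ∎

Now choose any set $S\subset\{1,\ldots,L\}$ and any $n$. Fix $T_L$ and work down the hierarchy. Take $T_{\ell-1}=2T_\ell$ if $\ell\notin S$. If $\ell\in S$, take $T_{\ell-1}=2^{-L}\theta_n$, with $\theta_n$ computed for level $\ell$. The temperature at most doubles at each step, so Theorem 4 applies to every $\ell\in S$. For generic $a$ near $a^\circ$, **every level in $S$ has more than $n$ overlap values, and every other level has exactly one.**

The case $\ell=n=1$ concerns the limit $m_1\to0$ at fixed $T_1,\ldots,T_L$. The proof used (13) only on level $\ell$. It therefore shows that, for small $T$, every RS solution violates the first of the conditions (14). The low temperature ends of the re-entrant lines in [1] were thus computed from unstable solutions, as its authors suspected.

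## 7. Discussion

Which levels of a self-programming hierarchy can break replica symmetry is decided by comparing neighbouring temperatures. A level that is colder than the next faster one cannot break it, by the sum rule (8). For generic couplings, a level that is hotter can break it only in Parisi's way, with block sizes between $M_\ell$ and $M_{\ell-1}$. The levels affect one another through the distributions $P_\ell$, but their random cascades are independent. The same block size may recur on several levels, so the solution is in general not a Parisi function of the block size.

The proof of Theorem 3 also gives RSB a meaning in terms of self-programming. The broken solution is a limit of nearly replica-symmetric states of finer hierarchies, whose additional programming levels have intermediate temperatures and vanishing strength.

Several points are not settled here. Equations (12) and (13) are necessary conditions. We have not shown which stable solution is selected when there are several, nor that (14) is sufficient for replica symmetry. On hot levels the full overlap law has been obtained only with weak generic couplings added; for the unmodified network we identify only its second moment. Finally, we have not shown that the exact phase boundaries are free of re-entrance.

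## Appendix. The Single-Neuron Problem

These facts are standard for monotone $\zeta$ [14, 22]. We indicate why monotonicity is not needed. Throughout, $\zeta$ takes values in $[\min_\ell M_\ell,\max_\ell M_\ell]$ and equals 1 near $t_*$.

First let $\zeta$ be a step function. On an interval $[t,t']$ where $\zeta=M$, the Cole–Hopf transformation gives
$$\Phi(t,y)=M^{-1}\log E\,e^{M\Phi(t',y+z)},$$
with $z$ a centred Gaussian of variance $t'-t$. The increment of $Y$ has the law of $z$ tilted by $e^{M[\Phi(t',y+z)-\Phi(t,y)]}$. On the final interval, where $\zeta=1$, we have $\Phi=\log\cosh y+(t_*-t)/2$.

This is the recursion (1) for one neuron. In the setting of Lemma 4, $\Phi_y(t_j,Y_{t_j})$ is therefore its magnetization given the levels $i\ge j$, and $\langle\sigma^1_N\sigma_N^2\rangle=\Gamma^K(t_j)$ at $s=0$.

By Itô's formula, along $Y$ we have
$$d\Phi_y=\Phi_{yy}\,dW,\qquad d\Phi_{yy}=-\zeta\Phi_{yy}^2\,dt+\Phi_{yyy}\,dW .$$
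Hence $\Gamma'=E\Phi_{yy}^2$. For the process started at $(t,y)$ we obtain
$$\Phi_{yy}=E\Big[\cosh^{-2}Y_{t_*}+\int_t^{t_*}\!\zeta\,\Phi_{yy}^2\Big],\qquad1-\Phi_y^2=E\Big[\cosh^{-2}Y_{t_*}+\int_t^{t_*}\!\Phi_{yy}^2\Big]. \tag{A.1}$$
Comparing the two formulas gives
$$\big(\inf_{s>t}\zeta(s)\big)(1-\Phi_y^2)\ \le\ \Phi_{yy}\ \le\ (\sup\zeta)(1-\Phi_y^2). \tag{A.2}$$

Thus $\Phi_y$ and $\Phi_{yy}$ are bounded uniformly in $\zeta$. Each higher $y$-derivative solves a linear parabolic equation whose coefficients and source involve only lower derivatives. It is therefore uniformly bounded as well, by the maximum principle and Gronwall's inequality.

For two step functions $\zeta,\tilde\zeta$, the difference $U=\Phi-\tilde\Phi$ solves
$$U_t+\tfrac12U_{yy}+\tfrac12\zeta(\Phi_y+\tilde\Phi_y)U_y=-\tfrac12(\zeta-\tilde\zeta)\tilde\Phi_y^2 .$$
The same argument bounds $U$ and its $y$-derivatives by $C\|\zeta-\tilde\zeta\|_{L^1}$. With a common Brownian motion, Gronwall's inequality gives the same bound for $|Y_t-\tilde Y_t|$. So $\Phi$, $Y$, $\Gamma$ and the relations above extend by continuity to measurable $\zeta$, and $\zeta\mapsto\Gamma$ is Lipschitz from $L^1$ to $C^1$.
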